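# A Short Proof of Uniform Inference for Distributional Treatment Effects with Partially Observed Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirata, Byambadalai, Oka and Yasui (2026) estimate distributional treatment effects from a fully observed surrogate and a partially observed primary outcome. Their main theorem assumes exchangeability, labels missing at random, overlap, nuisance rates, and an entropy bound on the fitted scores. It gives a uniform linear expansion, a Gaussian-process limit, uniform covariance consistency, and validity of the multiplier bootstrap. With a variance lower bound and a quantile condition, it also gives simultaneous bands. We prove the whole theorem, under the same assumptions, from one estimate that compares the fitted scores with the true scores at thresholds rounded to a finite grid. The estimate rests on a crude maximal inequality, which we prove by a short recursion. No Donsker theorem, Glivenko–Cantelli theorem, multiplier central limit theorem, or VC theory is invoked.

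## 1 Introduction

A comparison of two language models often produces an automated score for every response and a human rating for only a few. The distributional treatment effect (DTE) compares the two rating distributions threshold by threshold. An evaluator who inspects many thresholds needs a confidence band that is valid at all of them. Hirata et al. (2026) propose a cross-fitted DTE estimator for this setting, and their Theorem 1 justifies such a band.

Their proof treats the conclusions one at a time. It shows that the true scores form a Donsker class, using VC-subgraph covering bounds and the uniform-entropy central limit theorem (CLT). It applies the local maximal inequality of van der Vaart and Wellner (2011) three times: to the score errors, to their squares, and to their products with the multipliers. It also uses a Glivenko–Cantelli theorem for products of scores and the conditional multiplier CLT.

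We show that one comparison is enough. Round each threshold $y$ to a point $y_\delta$ of a finite grid, and compare the *fitted* score at $y$ with the *true* score at $y_\delta$. The difference contains both the estimation error and the discretization error, and there is no need to separate them. A single bound on it moves the estimator, its covariance estimate, and its multiplier process to the grid together. There the ordinary CLT and law of large numbers apply. With no rounding, the same bound gives the linear expansion. With two grids, it constructs the tight Gaussian limit.

The bound requires a maximal inequality, but a weak one suffices, and we prove it in full. Sections 3–5 state the model and results. Appendix B contains the complete proof, which takes no lemma from Hirata et al. (2026).

## 2 Related Work

**Surrogate-assisted and uniform causal inference.** The model, estimator, and theorem are due to Hirata et al. (2026), whose proof is the only earlier one we know. They build on the surrogate-assisted average-effect estimator of Kallus and Mao (2025). Our bias calculation and final studentization step are standard and are essentially those of Hirata et al. Conditioning on one training sample at a time follows Chernozhukov et al. (2018).

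Uniform inference for related function-valued effects is developed by Belloni et al. (2017), Kennedy (2019), and Westling et al. (2024). Wang (2026) treats transported distributional effects with surrogates, assuming a Donsker oracle class and high-level bootstrap conditions. Lin and Han (2026) establish bootstrap consistency for debiased estimators using existing multiplier and maximal inequalities.

**Chaining and finite approximation.** Our ingredients are classical. Symmetrization followed by control of an empirical radius is the method behind the uniform-entropy CLT (Pollard, 1982; van der Vaart and Wellner, 1996, Thm. 2.5.2). Our recursion is a compressed form of Dudley's (1967) chaining. It applies one-step discretization (Wainwright, 2019, Ch. 5) to the modulus of continuity and absorbs the fine-scale term. A much more refined use of absorption appears in van Handel (2018).

Cutting the range of a monotone function is the usual way to cover a class of half-lines (van der Vaart, 1998, Ex. 19.6). Projection onto a finite net is used, for a fixed class, in the proof of the conditional multiplier CLT (van der Vaart and Wellner, 1996, Sec. 2.9). Our contribution is to apply the projection directly to the cross-fitted statistics, so that one estimate replaces the separate limit theorems and replacement arguments.

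## 3 Observation Model and Estimand

A record is $O=(X,W,S,R,RY)$. It consists of covariates $X$, an arm $W\in\{0,1\}$, a surrogate $S$, a label indicator $R$, and the outcome $Y=Y(W)$ when $R=1$. For a fixed set $\mathcal Y\subseteq\mathbb R$, the target is
$$
\Delta(y)=F_1(y)-F_0(y),\qquad F_w(y)=P\{Y(w)\le y\},\qquad y\in\mathcal Y.
$$

**Assumption 1 (Sampling and treatment).** Units are i.i.d. For each arm, $Y(w)\perp W\mid X$ and $\pi_w(X):=P(W=w\mid X)\ge\epsilon>0$ almost surely.

**Assumption 2 (Labeling).** $S$ is always observed, $R\perp Y\mid(X,W,S)$, and $\rho(X,W,S):=P(R=1\mid X,W,S)\ge\rho_{\min}>0$ almost surely.

The outcome regressions are
$$
\mu_w(y,x)=P(Y\le y\mid X=x,W=w),\qquad \nu_w(y,x,s)=P(Y\le y\mid X=x,W=w,S=s).
$$
We take versions of $\mu_w,\nu_w$ that are distribution functions in $y$, and versions of $\pi_w,\rho$ that obey their bounds everywhere.

## 4 The Cross-Fitted Estimator

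Write $I_w=\mathbf 1\{W=w\}$, $Z_y=\mathbf 1\{Y\le y\}$, and $\eta=(\mu,\nu,\pi,\rho)$. With arguments suppressed, the arm score is
$$
\Psi_w(y;O,\eta)=\mu_w+\frac{I_w}{\pi_w}(\nu_w-\mu_w)+\frac{I_wR}{\pi_w\rho}(Z_y-\nu_w). \tag{1}
$$
The $n$ records are divided into $K$ folds independently of the data. Fold $k$ has $n_k$ records, record $i$ lies in fold $k(i)$, and $\widehat\eta^{-k}$ is fitted without fold $k$. The true and fitted contrast scores are
$$
\psi_y=\Psi_1(y;\cdot,\eta)-\Psi_0(y;\cdot,\eta),\qquad
\widehat\psi^k_y=\Psi_1(y;\cdot,\widehat\eta^{-k})-\Psi_0(y;\cdot,\widehat\eta^{-k}).
$$
The estimator and its centered scores are
$$
\widehat\Delta(y)=\frac1n\sum_i\widehat\psi_y^{k(i)}(O_i),\qquad
\widehat\varphi_i(y)=\widehat\psi_y^{k(i)}(O_i)-\widehat\Delta(y).
$$
Let $\zeta_1,\dots,\zeta_n$ be independent Rademacher signs, independent of everything else. Inference uses three statistics:
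$$
U_n=\sqrt n(\widehat\Delta-\Delta),\qquad
\widehat\Omega(y,y')=\frac1n\sum_i\widehat\varphi_i(y)\widehat\varphi_i(y'),\qquad
U_n^*=\frac1{\sqrt n}\sum_i\zeta_i\widehat\varphi_i. \tag{2}
$$

## 5 Uniform Inference

Put $\varphi(y)=\psi_y-\Delta(y)$, $\Omega(y,y')=P[\varphi(y)\varphi(y')]$, and $\mathbb G_n=\sqrt n(P_n-P)$. We write $\|\cdot\|$ for the supremum norm over $\mathcal Y$ or $\mathcal Y^2$, and $\|\cdot\|_2$ for the $L^2(P)$ norm with the fits held fixed. The symbols $P_*$ and $\mathbb E_*$ average over the signs only.

**Assumption 3 (Nuisance rates and score complexity).** $K$ is fixed and each $n_k/n$ has a positive limit. The following hold for each fold and arm.

(a) $\widehat\mu_w,\widehat\nu_w\in[0,1]$, $\widehat\pi_w\in[\epsilon/2,1]$, and $\widehat\rho\in[\rho_{\min}/2,1]$.

(b) All four fits are $L^2(P)$-consistent, uniformly in $y$, and
$$
\sup_y\|\widehat\mu_w-\mu_w\|_2\|\widehat\pi_w-\pi_w\|_2+\sup_y\|\widehat\nu_w-\nu_w\|_2\|\widehat\rho-\rho\|_2=o_P(n^{-1/2}). \tag{3}
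$$

(c) Given the training sample, $\widehat{\mathcal F}_{kw}=\{\Psi_w(y;\cdot,\widehat\eta^{-k}):y\in\mathcal Y\}$ is pointwise measurable. There are fixed constants $A\ge e$, $v$, $M$ such that, with probability tending to one, this class is bounded by $M$ and its covering numbers satisfy
$$
N(uM,\widehat{\mathcal F}_{kw},L^2(Q))\le(A/u)^v \tag{4}
$$
for all $0<u\le1$ and all finitely supported probability measures $Q$.

(d) The processes indexed by thresholds are separable and their suprema are measurable.

For bands on a fixed nonempty set $\mathcal Y_0\subseteq\mathcal Y$, put $\sigma(y)=\Omega(y,y)^{1/2}$ and $\widehat\sigma(y)=\widehat\Omega(y,y)^{1/2}$. For $0<\alpha<1$, define
$$
T_n^*=\sup_{y\in\mathcal Y_0}\frac{|U_n^*(y)|}{\widehat\sigma(y)},\qquad
\widehat c=\inf\{t:P_*(T_n^*\le t)\ge1-\alpha\}.
$$
Let $\mathrm{BL}$ be the set of 1-Lipschitz functions from $\ell^\infty(\mathcal Y)$ to $[0,1]$.

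**Theorem 1 (Gaussian limit and bands; Hirata et al., 2026).** *Under Assumptions 1–3, there is a tight centered Gaussian process $\mathbb G$ in $\ell^\infty(\mathcal Y)$ with covariance $\Omega$, and:*

*(i) $\|U_n-\mathbb G_n\varphi\|=o_P(1)$, and both $U_n$ and $\mathbb G_n\varphi$ converge weakly to $\mathbb G$ in $\ell^\infty(\mathcal Y)$.*

*(ii) $\|\widehat\Omega-\Omega\|=o_P(1)$.*

*(iii) $\sup_{g\in\mathrm{BL}}|\mathbb E_*g(U_n^*)-\mathbb Eg(\mathbb G)|=o_P(1)$.*

*(iv) Suppose also that $\inf_{\mathcal Y_0}\sigma>0$, and that the distribution function $H$ of $T=\sup_{\mathcal Y_0}|\mathbb G|/\sigma$ is continuous and strictly increasing at its $(1-\alpha)$-quantile $c$. Then*
$$
P\bigl\{|\widehat\Delta(y)-\Delta(y)|\le\widehat c\,\widehat\sigma(y)/\sqrt n\ \text{ for all }y\in\mathcal Y_0\bigr\}\to1-\alpha.
$$

**Reduction to a finite grid.** Form the analogues of (2) from the true scores. With $\widetilde\varphi_i(y)=\psi_y(O_i)-P_n\psi_y$, they are
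$$
V_n=\mathbb G_n\varphi,\qquad
\Omega_n(y,y')=\frac1n\sum_i\widetilde\varphi_i(y)\widetilde\varphi_i(y'),\qquad
V_n^*=\frac1{\sqrt n}\sum_i\zeta_i\widetilde\varphi_i.
$$
For each $\delta>0$, Lemma 2 provides a nonrandom step map $y\mapsto y_\delta$ from $\mathcal Y$ to a finite subset of $\mathcal Y$ such that
$$
\|\psi_y-\psi_{y_\delta}\|_2\le\delta\quad\text{for all }y\in\mathcal Y. \tag{5}
$$
Set $y_0=y$, so that (5) also holds for $\delta=0$. A superscript $\delta$ denotes evaluation at rounded thresholds. For example, $V_n^\delta(y)=V_n(y_\delta)$ and $\Omega_n^\delta(y,y')=\Omega_n(y_\delta,y'_\delta)$.

**Proposition 1 (Joint grid approximation).** *Let*
$$
D_n(\delta)=\|U_n-V_n^\delta\|+\|\widehat\Omega-\Omega_n^\delta\|+\mathbb E_*\|U_n^*-V_n^{*\delta}\|.
$$
*Under Assumptions 1–3, there is a constant $C$ such that, for every $\delta\ge0$,*
$$
\limsup_{n\to\infty}\mathbb E[1\wedge D_n(\delta)]\le C\delta^{1/4}. \tag{6}
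$$

Table 1 shows what this estimate replaces.

| Conclusion | Hirata et al. (2026) | This proof |
|---|---|---|
| Linear expansion | Four-term error decomposition; local maximal inequality | (6) with $\delta=0$ |
| Tight Gaussian limit | VC-subgraph bounds; uniform-entropy Donsker theorem | (6) and the multivariate CLT |
| Covariance | Maximal inequality for squared errors; Glivenko–Cantelli theorem for products | (6) and the law of large numbers |
| Multiplier process | Maximal inequality for signed errors; conditional multiplier CLT | (6) and a product of cosines |

*Table 1: Ingredients of the two proofs.*

## 6 Discussion and Limitations

The proof uses (4) only through the weaker bound $\log N(u,\widehat{\mathcal F}_{kw},L^2(Q))\le a/u$, for a fixed $a$ and all $u>0$. Theorem 1 therefore remains true with this bound in place of (4). If the fitted $\widehat\mu_w$ and $\widehat\nu_w$ are nondecreasing in $y$, then (4) can be omitted, because the proof of Lemma 2(c) applies to the fitted arm scores. In both cases the other assumptions are retained.

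The exponent $1/4$ is not sharp, and the inequality of van der Vaart and Wellner (2011) is the better tool when a remainder rate is wanted. As in the original theorem, the law $P$ and the overlap bounds are fixed. The semiparametric efficiency bound of Hirata et al. is a separate result, which we do not revisit.

### AI use statement

This paper was written by an AI system. The proofs have not been formally verified.

## Appendix A: Notation and Conventions

For i.i.d. records $O_1,\dots,O_m$ with independent signs, we use the following notation. A subscript $n,k$ in place of $m$ means that the quantity is computed on fold $k$.

| Symbol | Definition |
|---|---|
| $P_mh$ | $m^{-1}\sum_ih(O_i)$ |
| $\lVert h\rVert_m$ | $(P_mh^2)^{1/2}$ |
| $\mathbb G_mh$ | $\sqrt m(P_m-P)h$ |
| $\mathbb G_m^\zeta h$ | $m^{-1/2}\sum_i\zeta_ih(O_i)$ |
| $[h]_m$ | $\lvert\mathbb G_mh\rvert+\lvert\mathbb G_m^\zeta h\rvert+P_m\lvert h\rvert$ |

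**Proof conventions.** Constants $C$ may change from line to line and depend only on $\epsilon,\rho_{\min},A,v,M,K$. We condition on the fold assignment, and count any independent randomization of a learner as part of its training sample. A class is pointwise measurable if each member is a pointwise limit of a sequence from one countable subclass. Expectations of functions of $U_n$ and $V_n$ are outer expectations where needed.

Besides basic probability, we use two general facts.

* **(F1)** In a metric space, weak convergence to a tight Borel limit is equivalent to convergence of expectations, uniformly over 1-Lipschitz functions with values in $[0,1]$ (van der Vaart and Wellner, 1996, Sec. 1.12).
* **(F2)** In a separable Banach space, a sequence that is Cauchy in probability converges in probability, and every Borel law is tight (Dudley, 2002, Secs. 9.2 and 7.1).

## Appendix B: Proofs

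### B.1 A crude maximal inequality

Call a class of measurable functions *$a$-small* if its members are bounded by $a$ in absolute value and, for every finitely supported $Q$ and every $u>0$, it is a union of at most $e^{a/u}$ sets of $L^2(Q)$-diameter at most $u$.

If $\mathcal H$ is $a$-small, so are its subclasses and $\{|h|:h\in\mathcal H\}$. The differences between members of an $a$-small class and a $b$-small class form a $2(a+b)$-small class, as one sees by covering both at scale $u/2$.

**Lemma 1.** *If $\mathcal H$ is pointwise measurable and $a$-small, and $\|h\|_2\le\gamma$ for all $h\in\mathcal H$, then*
$$
\mathbb E\sup_{h\in\mathcal H}[h]_m\le C_a(\gamma+m^{-1/2})^{1/4},
$$
*where $C_a$ depends only on $a$.*

*Proof.* By dominated convergence we may take $\mathcal H$ countable. We use two elementary inequalities. First, Rademacher sums $\xi_1,\dots,\xi_N$ with variances at most $b^2$ satisfy
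$$
\mathbb E_*\max_j\xi_j\le b\sqrt{2\log N}. \tag{7}
$$
Indeed, Jensen's inequality and $\cosh x\le e^{x^2/2}$ give $\exp(\lambda\mathbb E_*\max_j\xi_j)\le Ne^{\lambda^2b^2/2}$, and we optimize over $\lambda>0$. Second,
$$
\mathbb E\sup_h|\mathbb G_mh|\le2\,\mathbb E\sup_h|\mathbb G_m^\zeta h|. \tag{8}
$$
To see this, use Jensen's inequality to replace $Ph$ by an average over an independent sample $(O_i')$. Swapping $O_i$ and $O_i'$ whenever $\zeta_i=-1$ preserves the joint law, and the triangle inequality gives (8).

**Step 1: a recursion for the modulus of continuity.** Fix the sample and set
$$
\omega(t)=\mathbb E_*\sup\{\mathbb G_m^\zeta(f-g):f,g\in\mathcal H,\ \|f-g\|_m\le t\}.
$$
Split $\mathcal H$ into at most $e^{16a/t}$ sets of $\|\cdot\|_m$-diameter at most $t/16$, and choose a representative of each. If $f',g'$ represent $f,g$, then
$$
f-g=(f-f')+(f'-g')+(g'-g).
$$
The outer terms have norm at most $t/16$. The middle term has norm at most $2t$ and ranges over at most $e^{32a/t}$ functions. By (7),
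$$
\omega(t)\le2\omega(t/16)+16\sqrt{at}.
$$
The number $L=\sup_{t>0}\omega(t)/\sqrt t$ is finite, since Cauchy–Schwarz gives $\omega(t)\le\sqrt m\min(t,2a)$. The recursion implies $L\le L/2+16\sqrt a$. Hence $\omega(t)\le32\sqrt{at}$.

**Step 2: the empirical radius.** Let $s=\sup_hP_m|h|\le a$. Every $h\in\mathcal H$ has $\|h\|_m\le\sqrt{as}$. Comparing each $h$ with one fixed member of $\mathcal H$ gives
$$
\mathbb E_*\sup_h|\mathbb G_m^\zeta h|\le\sqrt{as}+\omega(2\sqrt{as})\le C_as^{1/4}. \tag{9}
$$
By (8), (9), and $s\le a^{3/4}s^{1/4}$,
$$
\mathbb E\sup_h[h]_m\le C_a\,\mathbb E[s^{1/4}]\le C_a(\mathbb Es)^{1/4}.
$$
Finally, apply (8) and (9) to the $a$-small class $\{|h|:h\in\mathcal H\}$ and use $s\le a$:
$$
\mathbb Es\le\gamma+m^{-1/2}\,\mathbb E\sup_h\bigl|\mathbb G_m|h|\bigr|\le\gamma+C_am^{-1/2}.\qquad\square
$$

### B.2 Properties of the score

**Lemma 2.** *Under Assumptions 1–3:*

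*(a) All true and fitted scores are bounded by $C$, and $\sup_y\|\widehat\psi_y^k-\psi_y\|_2=o_P(1)$.*

*(b) $P\psi_y=\Delta(y)$, and $\sup_y|P\widehat\psi_y^k-\Delta(y)|=o_P(n^{-1/2})$.*

*(c) The class $\{\psi_y:y\in\mathcal Y\}$ is pointwise measurable and $C$-small. For each $\delta>0$ there is a finite-valued step map satisfying (5).*

*Proof.* (a) For each value of $(I_w,R)$, the score (1) is a bounded Lipschitz function of
$$
(\mu_w,\nu_w,RZ_y,\pi_w,\rho)\in[0,1]^3\times[\epsilon/2,1]\times[\rho_{\min}/2,1].
$$
Both claims follow from Assumption 3(a)–(b).

(b) Hold the fits fixed and put $p=I_w/\widehat\pi_w$ and $q=R/\widehat\rho$. The fitted arm score equals
$$
\mu_w+p(\nu_w-\mu_w)+pq(Z_y-\nu_w)+(1-p)(\widehat\mu_w-\mu_w)+p(1-q)(\widehat\nu_w-\nu_w).
$$
The first term has mean $F_w(y)$ by Assumption 1. The second has mean zero given $(X,W)$ by the tower property. The third has mean zero given $(X,W,S,R)$ by Assumption 2. For the last two terms, use
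$$
\mathbb E[1-p\mid X]=\frac{\widehat\pi_w-\pi_w}{\widehat\pi_w},\qquad
\mathbb E[1-q\mid X,W,S]=\frac{\widehat\rho-\rho}{\widehat\rho}.
$$
By Cauchy–Schwarz, their means are bounded in absolute value by $C$ times the left side of (3). With the true nuisances in place of the fits, these two terms vanish.

(c) Let $\Lambda_y=\mu_0+\mu_1+\nu_0+\nu_1+RZ_y\in[0,5]$. Each summand is nondecreasing in $y$. The boundedness and Lipschitz property in (a) therefore give a constant $C_0$ with
$$
(\psi_{y'}-\psi_y)^2\le C_0(\Lambda_{y'}-\Lambda_y)\quad\text{for }y\le y'.
$$
For any probability measure $Q$ and any $u>0$, group the thresholds by the value of $\lfloor C_0\,Q\Lambda_y/u^2\rfloor$. Each group is an interval intersected with $\mathcal Y$, and its scores have $L^2(Q)$-diameter at most $u$. There are at most $1+5C_0/u^2\le e^{C/u}$ groups, so the class is $C$-small. Taking $Q=P$ and $u=\delta$, and mapping each group to one of its points, gives (5).

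Pointwise measurability holds because $y\mapsto\psi_y(o)$ is right-continuous. It suffices to use a countable dense subset of $\mathcal Y$ together with the countably many points of $\mathcal Y$ that are isolated from the right. $\square$

### B.3 Joint grid approximation

We prove Proposition 1. Fix $\delta\ge0$ and define
$$
d_y^k=\widehat\psi_y^k-\psi_{y_\delta},\qquad d_{iy}=d_y^{k(i)}(O_i),\qquad \bar d_y=\frac1n\sum_id_{iy}.
$$

**Step 1: one error controls all three statistics.** We have $\widehat\varphi_i(y)-\widetilde\varphi_i(y_\delta)=d_{iy}-\bar d_y$, and all scores are bounded. The definitions then give
$$
\begin{aligned}
U_n(y)-V_n(y_\delta)&=\sum_k\sqrt{\frac{n_k}n}\,\mathbb G_{n,k}d_y^k+\sqrt n\sum_k\frac{n_k}n\{P\widehat\psi_y^k-\Delta(y)\},\\
U_n^*(y)-V_n^*(y_\delta)&=\sum_k\sqrt{\frac{n_k}n}\,\mathbb G^\zeta_{n,k}d_y^k-\frac{\bar d_y}{\sqrt n}\sum_i\zeta_i,\\
|\widehat\Omega(y,y')-\Omega_n(y_\delta,y'_\delta)|&\le\frac Cn\sum_i\bigl(|d_{iy}|+|d_{iy'}|\bigr).
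\end{aligned}
$$
Here $|\bar d_y|\le n^{-1}\sum_i|d_{iy}|\le\sum_kP_{n,k}|d_y^k|$ and $\mathbb E_*|n^{-1/2}\sum_i\zeta_i|\le1$. With Lemma 2(b), we obtain
$$
D_n(\delta)\le C\sum_k\mathbb E_*\sup_y[d_y^k]_{n,k}+o_P(1). \tag{10}
$$

**Step 2: the bound on one fold.** Fix $\gamma>\delta$. Let $E_k$ be the event that the bounds in Assumption 3(c) hold for both arms of fold $k$ and that $\sup_y\|d_y^k\|_2<\gamma$. This event depends only on the training sample for fold $k$. By Assumption 3(c), Lemma 2(a), and (5), its probability tends to one.

On $E_k$, each $\widehat{\mathcal F}_{kw}$ is $C$-small. Indeed, for $u\le2M$, (4) covers it by at most $(2AM/u)^v\le e^{2AMv/u}$ sets of diameter at most $u$, and for $u>2M$ one set suffices. By Lemma 2(c), the class
$$
\mathcal H=\{h=f_1-f_0-\psi_y:\ f_w\in\widehat{\mathcal F}_{kw},\ y\in\mathcal Y,\ \|h\|_2<\gamma\}
$$
is then $C$-small, and it contains every $d_y^k$. It is also pointwise measurable, since bounded pointwise approximants of $h$ eventually satisfy the strict norm constraint.

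Given the training sample, the records in fold $k$ are i.i.d. with law $P$. Lemma 1 gives
$$
\mathbb E\Bigl[\mathbf 1_{E_k}\sup_y[d_y^k]_{n,k}\Bigr]\le C(\gamma+n_k^{-1/2})^{1/4}.
$$
Summing over the $K$ folds in (10) yields $\limsup_n\mathbb E[1\wedge D_n(\delta)]\le C\gamma^{1/4}$. Let $\gamma\downarrow\delta$. $\square$

### B.4 Gaussian limit and uniform bands

We prove Theorem 1. Proposition 1 with $\delta=0$ gives $\|U_n-\mathbb G_n\varphi\|=o_P(1)$. From now on, $\delta$ ranges over $1,\frac12,\frac13,\dots$. Let $\Gamma$ be any centered Gaussian process on $\mathcal Y$ with covariance $\Omega$. No regularity of its paths is assumed.

**Step 1: limits on a fixed grid.** The processes $V_n^\delta$, $V_n^{*\delta}$, and $\Gamma^\delta$ lie in one finite-dimensional space of step functions. The multivariate CLT gives $V_n^\delta\rightsquigarrow\Gamma^\delta$, jointly for any two values of $\delta$. The strong law gives $\|\Omega_n^\delta-\Omega^\delta\|\to0$ almost surely.

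Let $z_1,\dots,z_J$ be the grid points. For $t\in\mathbb R^J$, the numbers $x_i=\sum_jt_j\widetilde\varphi_i(z_j)$ are bounded uniformly in $i$ and $n$. The conditional characteristic function of $(V_n^*(z_j))_{j\le J}$ at $t$ is therefore
$$
\prod_{i=1}^n\cos\frac{x_i}{\sqrt n}=\exp\Bigl\{-\frac12\sum_{j,l}t_jt_l\,\Omega_n(z_j,z_l)+O(1/n)\Bigr\}.
$$
By Lévy's continuity theorem, the conditional law of $V_n^{*\delta}$ converges weakly to the law of $\Gamma^\delta$, almost surely.

**Step 2: construction of the tight limit.** Compare both $V_n^\delta$ and $V_n^{\delta'}$ with $U_n$. Step 1 and (6) give
$$
\mathbb E[1\wedge\|\Gamma^\delta-\Gamma^{\delta'}\|]=\lim_n\mathbb E[1\wedge\|V_n^\delta-V_n^{\delta'}\|]\le C\delta^{1/4}+C(\delta')^{1/4}.
$$
Thus $(\Gamma^\delta)$ is Cauchy in probability in the closed span of countably many finite-dimensional spaces, which is a separable subspace of $\ell^\infty(\mathcal Y)$. By (F2) it has a tight limit $\mathbb G$, and
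$$
\mathbb E[1\wedge\|\Gamma^\delta-\mathbb G\|]\le C\delta^{1/4}. \tag{11}
$$
By (5), $\operatorname{Var}\{\Gamma(y)-\Gamma(y_\delta)\}\le\delta^2$. Hence $\mathbb G(y)=\Gamma(y)$ almost surely for each $y$, so $\mathbb G$ is centered Gaussian with covariance $\Omega$.

**Step 3: removing the grid.** Every $g\in\mathrm{BL}$ satisfies $|g(x)-g(x')|\le1\wedge\|x-x'\|$. Also $\|\Omega^\delta-\Omega\|\le C\delta$, by (5) and Cauchy–Schwarz. With (11), the triangle inequality gives
$$
\begin{aligned}
\sup_g|\mathbb Eg(U_n)-\mathbb Eg(\mathbb G)|&\le\mathbb E[1\wedge D_n(\delta)]+\sup_g|\mathbb Eg(V_n^\delta)-\mathbb Eg(\Gamma^\delta)|+C\delta^{1/4},\\
\|\widehat\Omega-\Omega\|&\le D_n(\delta)+\|\Omega_n^\delta-\Omega^\delta\|+C\delta,\\
\sup_g|\mathbb E_*g(U_n^*)-\mathbb Eg(\mathbb G)|&\le D_n(\delta)+\sup_g|\mathbb E_*g(V_n^{*\delta})-\mathbb Eg(\Gamma^\delta)|+C\delta^{1/4}.
\end{aligned}
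$$
By Step 1 and (F1), each middle term tends to zero as $n\to\infty$, almost surely in the last two lines. Apply (6), with Markov's inequality in the last two lines, and then let $\delta\to0$. This proves $U_n\rightsquigarrow\mathbb G$, (ii), and (iii). The linear expansion then gives $\mathbb G_n\varphi\rightsquigarrow\mathbb G$, completing (i).

**Step 4: coverage.** Let $T_n=\sup_{\mathcal Y_0}|U_n|/\widehat\sigma$. By (ii) and $\inf_{\mathcal Y_0}\sigma>0$, we have $\sup_{\mathcal Y_0}|\widehat\sigma/\sigma-1|=o_P(1)$. In particular, $\inf_{\mathcal Y_0}\widehat\sigma>0$ with probability tending to one, and on that event the band covers exactly when $T_n\le\widehat c$.

Replacing $\widehat\sigma$ by $\sigma$ changes $T_n$ and $T_n^*$ by factors $1+o_P(1)$, uniformly in the signs. The map $x\mapsto\sup_{\mathcal Y_0}|x|/\sigma$ is Lipschitz. Hence (i) gives $T_n\rightsquigarrow T$, and (iii) gives $P_*(T_n^*\le t)\to H(t)$ in probability at each continuity point $t$ of $H$.

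Choose continuity points $c_-<c<c_+$ arbitrarily close to $c$. The quantile condition gives $H(c_-)<1-\alpha<H(c_+)$, so $P(c_-\le\widehat c\le c_+)\to1$. Thus $\widehat c\to c$ in probability. Slutsky's lemma and continuity of $H$ at $c$ now give
$$
P(T_n\le\widehat c)\to H(c)=1-\alpha.\qquad\square
$$
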